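\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{SpotRecover: Provably Secure Recovery from Poisoning Attacks in Noisy Federated Learning using Untrusted Historical Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once the malicious clients in federated learning have been detected, the server must rebuild the global model. Methods such as FedRecover do this cheaply by estimating the clients' updates from those stored during the poisoned run. However, the attacker influenced the models at which the stored updates were computed. We show that, under unclipped FedAvg and for certain smooth strongly convex losses, one detected and removed client can make FedRecover output any model it chooses.

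We then determine, up to logarithmic factors, the cost of using such a history safely when training clips updates to norm $B$ and adds Gaussian noise of standard deviation $\sigma\le B$ to their aggregate. Our method, \emph{SpotRecover}, outputs $T$ global models whose joint distribution is within total variation distance $\delta$ of retraining from scratch. This holds for arbitrary losses, in every dimension, and for every adaptive strategy of a fixed set of removed clients. Bad estimates affect only the cost. If the estimates for the $n$ remaining clients have an unknown root-mean-square error $M$ in some round, the expected number of clients contacted is $\tilde O(B/\sigma+M^2/\sigma^2)$ for FedAvg and $\tilde O(B/\sigma+\sqrt nM/\sigma)$ for Trimmed-mean with trimming fraction in $[1/10,1/3]$. When $\delta\ll1/n$ and $T\gg\log n$, we prove matching worst-case lower bounds, capped at $n$, for every method with this guarantee, and a lower bound of $\Omega(n)$ for Median.
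\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{fedavg}, a server trains a global model by repeatedly aggregating model updates from its clients. Malicious clients can poison this model, and by the time they are identified the damage has usually been done. The safe remedy is \emph{train-from-scratch}, which repeats the whole training with the remaining clients. It is expensive, because each of them must take part in each round again.

Cao, Jia, Zhang, and Gong~\cite{fedrecover} proposed FedRecover, in which the server estimates most of the required updates from the history of the poisoned run. Their experiments show large savings. Their analysis bounds the distance to train-from-scratch under FedAvg for strongly convex losses, in proportion to an \emph{assumed} bound on the estimation error. They left open what an attacker can achieve by planning against the entire pipeline of training, detection, and recovery.

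The difficulty is that deleting the malicious updates does not make the history trustworthy. The stored benign updates are honest answers to questions that the attacker helped to choose. We therefore ask whether such a history can reduce the clients' work while having essentially no effect on the distribution of the recovered model, and by how much.

\para{Our work} We first show that the concern is real. For certain smooth strongly convex losses under unclipped FedAvg, a single removed client can dictate the output of FedRecover, even though the model obtained before recovery is exactly the clean one (Theorem~\ref{thm:attack}).

We then answer the question for FL with clipping and Gaussian noise, which is used both for differential privacy~\cite{dpfedavg} and against backdoors~\cite{sun}. Let $B$ be the clipping norm, $\sigma\le B$ the standard deviation of the noise, and $n$ the number of remaining clients. Our method, \emph{SpotRecover}, takes estimates of the updates, checks a few of them at random, and produces an almost exact sample of the noisy aggregate that train-from-scratch would have used. Over all $T$ rounds, the total variation error is at most $\delta$ for any losses and any strategy of a fixed set of removed clients (Theorem~\ref{thm:main}).

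The estimation error now determines only the cost. Let $M$ be its root-mean-square over the clients, which the server does not know, and define
\begin{equation}\label{eq:psi}
\Psi(M)=\begin{cases}
\min\{n,\ B/\sigma+M^2/\sigma^2\}&\text{for FedAvg},\\
\min\{n,\ B/\sigma+\sqrt n\,M/\sigma\}&\text{for Trimmed-mean (trimming fraction in $[1/10,1/3]$)},\\
n&\text{for Median}.
\end{cases}
\end{equation}
SpotRecover contacts $\tilde O(\Psi(M))$ clients per round in expectation, where $\tilde O$ hides a power of $\log(nT/\delta)$. When $\delta\ll1/n$ and $T\gg\log n$, every method with the same guarantee needs $\Omega(\Psi(M))$ in the worst case, however it uses the history (Theorem~\ref{thm:lower}). The three aggregation rules studied in~\cite{fedrecover} thus have three different costs of secure recovery.

Known smoothness allows larger savings. Consider FedAvg on smooth convex losses, with $\delta=n^{-2}$, and fix $T$, the number of attackers, and the noise multiplier $n\sigma/B$. Then SpotRecover contacts $O(\log^2n)$ clients per round, with no assumption on the estimation error (Corollary~\ref{cor:convex}). Every method that ignores the history needs $\Omega(n)$ in the worst case (Theorem~\ref{thm:nohistory}).

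Our contributions are the following:
\begin{itemize}
\item We give an end-to-end adaptive attack on FedRecover.
\item We design a history-based recovery method for noisy FL whose output is statistically indistinguishable from train-from-scratch, without convexity or accurate estimates.
\item We prove lower bounds that match its cost up to logarithmic factors, in the regime above, for all three aggregation rules.
\end{itemize}

\section{Background and Related Work}
\subsection{Background on FL}
Suppose that $n$ clients remain after $m$ malicious clients are removed. We write $g_t^i(w)\in\mathbb R^d$ for the update that remaining client $i$ returns in round $t$ on receiving the model $w$. The maps $g_t^i$ are arbitrary measurable functions, so they cover neural networks and multiple local steps. We condition on the clients' random seeds, so a client asked again about round $t$ reuses the mini-batches of that round. The updates are \emph{clipped} if all of them, benign or malicious, have Euclidean norm at most $B$.

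Train-from-scratch starts from a fixed $w_0$ and computes
\begin{equation}\label{eq:train}
w_{t+1}=w_t-\eta\big(\cA(g_t^1(w_t),\dots,g_t^n(w_t))+\sigma\xi_t\big),\qquad 0\le t<T,
\end{equation}
where the $\xi_t\sim\cN(0,I)$ are independent. The rule $\cA$ acts on each coordinate separately. \emph{FedAvg}~\cite{fedavg} takes the mean, here with equal weights. \emph{Median}~\cite{yin} takes the median, averaging the two middle values when their number is even. \emph{Trimmed-mean}~\cite{yin} discards the $k$ largest and $k$ smallest values and averages the rest. We assume $n/10\le k\le n/3$ throughout.

\subsection{Recovery from Poisoning Attacks}
Let $\bar w_t$ and $\bar g_t^i=g_t^i(\bar w_t)$ be the models and updates stored during the poisoned run, and let $\hat w_t$ be the recovered models. Building on DeltaGrad~\cite{deltagrad}, FedRecover estimates $g_t^i(\hat w_t)$ by
\begin{equation}\label{eq:fr}
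\bar g_t^i+\tilde H_t^i(\hat w_t-\bar w_t),
\end{equation}
where $\tilde H_t^i$ is an L-BFGS matrix computed from earlier rounds. It requests exact updates in initial warm-up rounds, at regular intervals, and in final tuning rounds. Its abnormality fixing also requests an update whenever a coordinate of the estimate exceeds a threshold $\tau$. This threshold is the maximum over rounds of a high quantile of the coordinates of the stored benign updates.

FedEraser~\cite{federaser} and Crab~\cite{crab} also rebuild the model from stored updates, and FAUN~\cite{faun} starts from the poisoned model. The experiments in~\cite{khan} show that restarting can outperform FedRecover at an equal number of exact rounds. We know of no earlier result that makes the output of such a method close in distribution to train-from-scratch under adaptive attacks.

\subsection{Machine Unlearning}
The closest guarantees are those of exact unlearning by coupling, due to Ullah et al.~\cite{ullah} and, for FL, Tao et al.~\cite{tao}. These methods keep the old run until a coupling fails and then retrain. They are cheap when the removed data barely change the distribution of the run, which is not the case after a successful attack. Our recovered run may differ from the stored one in every round.

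\subsection{Sampling from Few Queries}
Correcting estimates by sampled differences is the classical control-variate idea, used in SVRG~\cite{svrg} and in subsampled Metropolis--Hastings~\cite{bardenet}. Randomizing the degree of a power series is familiar from Bernoulli factories~\cite{nacu}. Chen et al.~\cite{chen} obtain polylogarithmic dependence on the accuracy for log-concave sampling from stochastic queries. Our Trimmed-mean sampler combines multilevel estimation~\cite{giles} with the reflection coupling of Gaussians~\cite{bourabee}, which is also used in~\cite{ullah} and in speculative sampling~\cite{debortoli}. Our lower bounds adapt a decision-tree inequality of O'Donnell and Servedio~\cite{os}. What we add are dimension-free samplers that adapt to an unknown estimation error and reuse the stored noise, together with lower bounds for each rule.

\section{Problem Definition}
\subsection{Threat Model}
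\para{Attacker's goals} The attacker wants some event concerning the recovered models, such as the presence of a given backdoor, to be more likely than under train-from-scratch.

\para{Attacker's capabilities} The poisoned run follows~\eqref{eq:train} from $w_0$ with all $n+m$ clients. The malicious clients form a fixed set, choose their updates adaptively, and are all removed after round $T-1$.

\para{Attacker's background knowledge} The attacker knows all maps $g_t^i$, the recovery method, and the past of the run. It cannot predict future noise or the coins used during recovery.

\subsection{Design Goals}
A recovery method receives the history and makes queries. A query $(t,i,w)$ returns $g_t^i(w)$.

\para{Secure} A method is \emph{$\delta$-secure} on a class of update maps if, for every member of the class and every attack, the distributions of $(\hat w_1,\dots,\hat w_T)$ and $(w_1,\dots,w_T)$ are within total variation distance $\delta$. The probability of every event concerning the models then changes by at most $\delta$.

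\para{Efficient} The \emph{cost} of a method is its expected number of queries. Train-from-scratch costs $nT$.

\subsection{Server Requirements}
The server stores $\bar w_t$, $\bar g_t^i$, and the noise $\xi_t$ of the poisoned run. During recovery it can contact any remaining client.

\section{An Adaptive Attack on FedRecover}
In this section only, we use the setting analyzed in~\cite{fedrecover}: FedAvg with full gradients and without clipping or noise. FedRecover has at least one warm-up round, one estimated round, and one final tuning round. Abnormality fixing may be on or off.

Let $t$ be the last estimated round. Fix any opening $\bar w_1,\dots,\bar w_{t-1}$ of the attack with $\bar w_s\ne\hat w_s$ in these rounds, so that the L-BFGS curvature pairs are positive for strongly convex losses. Let $H$ be the average of the resulting matrices $\tilde H_t^i$. Here $\hat w_s$ and $H$ are computed without abnormality fixing.

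\begin{thm}\label{thm:attack}
Suppose each benign loss is $L$-smooth and is the sum of a convex function with bounded gradient and a common regularizer with gradient $\omega(\|w\|)w$. Let $\eta<1/L$ and $\mu>0$, and suppose that either
\begin{itemize}
\item[(i)] $\omega(\rho)=\mu\big(3+\sin\ln\sqrt{1+\rho^2}\big)$, or
\item[(ii)] $\omega\equiv\mu$, and $\mu$ is not an eigenvalue of $H$.
\end{itemize}
Then, for every $w^\dagger\in\mathbb R^d$, one malicious client that is later detected and removed can ensure both $\hat w_T=w^\dagger$ and $\bar w_T=w_T$.
\end{thm}
\begin{proof}
The average of the estimates~\eqref{eq:fr} is a surjective function of $\bar w_t$. See Appendix~\ref{ap:attack}.
\end{proof}

The losses are $\mu$-strongly convex in both cases, and case (ii) includes $\ell_2$-regularized logistic regression. The theorem does not contradict the bound in~\cite{fedrecover}. It shows that the estimation error appearing in that bound is under the attacker's control.

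\section{SpotRecover}
\subsection{Overview}
In round $t$, the server holds $\hat w_t$ and estimates $\hat g_t^i$ of the updates $g_t^i(\hat w_t)$. To imitate~\eqref{eq:train}, it only needs one Gaussian sample centered at the true aggregate. A spot check locates that center to within the noise level. Simply adding noise to this approximation would leave an error that depends on the attack, so a second step corrects the distribution.

The estimates may be computed in any way from the recovery so far and from the history up to and including the updates of round $t$. They must not depend on $\xi_t$ or on later history. The simplest choice is $\hat g_t^i=\bar g_t^i$. Formula~\eqref{eq:fr} is also allowed, and any queries spent on its matrices are added to the cost.

\para{Notations} Let $0<\delta<1$ and $p=\lceil\ln(4nT/\delta)\rceil\ge2$. The next two subsections treat a single round, with all updates divided by $\sigma$. We write $g_i$ and $\hat g_i$ for the true and estimated updates, and set
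\[
e_i=g_i-\hat g_i,\qquad M^2=\frac1n\sum_i\|e_i\|^2,\qquad A=\cA(g_1,\dots,g_n).
\]
The server knows a number $R\ge1$ with $\|e_i\|\le R$ for all $i$. It is given $\xi\sim\cN(0,I)$ and must sample from $\cN(A,I)$.

\subsection{Estimating the Aggregated Update}
A \emph{spot check of size $N$} queries independent uniform clients $I_1,\dots,I_N$. It returns $\hat V=\frac1N\sum_j\|e_{I_j}\|^2$ and an estimate $a$ of $A$.

\para{FedAvg} We use the unbiased estimate $a=\frac1n\sum_i\hat g_i+\frac1N\sum_je_{I_j}$.

\para{Trimmed-mean} The sum of the $q$ largest of $x_1,\dots,x_n$ equals $\min_\theta\{q\theta+\sum_i(x_i-\theta)_+\}$~\cite{cvar}. The trimmed mean is the difference between these minima for $q=n-k$ and $q=k$, divided by $n-2k$. For a coordinate $c$, let
\[
h_{i,c}(\theta)=(g_{i,c}-\theta)_+-(\hat g_{i,c}-\theta)_+ .
\]
We compute $a_c$ from the two minima after replacing $\sum_i(g_{i,c}-\theta)_+$ with $\sum_i(\hat g_{i,c}-\theta)_++\frac nN\sum_jh_{I_j,c}(\theta)$. The minima exist because the $h_{i,c}$ are bounded and continuous, and $0<q<n$.

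\subsection{Correcting the Distribution}
\para{Sampler for FedAvg} Put $K=36$ and $C_0=(108K)^2$. For vectors $v_1,\dots,v_r$, define the real Hermite polynomial
\[
\mathrm{He}_r(x)=\E_{\gamma\sim\cN(0,I)}\prod_{j=1}^r\langle v_j,x+\mathrm i\gamma\rangle ,
\]
where the inner product is extended bilinearly. It depends only on the projection of $x$ onto the span of the $v_j$.
\begin{enumerate}
\item Run a spot check of size $\lceil8pR\rceil$, and set $N=\lceil C_0p^2(2\hat V+R)\rceil$.
\item Draw $r$ with $\Pr(r=0)=1/2$ and $\Pr(r=j)=3^{-j}$ for $j\ge1$. Run $r+1$ fresh spot checks of size $N$ to obtain $a_0,\dots,a_r$. Set $v_j=a_j-a_0$.
\item Let $W=3^r\mathrm{He}_r/r!$ if $r\ge1$, and $W=0$ if $r=0$. Let $\overline W$ be $W$ clipped to $[-\frac12,\frac12]$.
\item Obtain $\xi'$ from $\xi$ by redrawing its Gaussian component in the span of $v_1,\dots,v_r$. Return $Y=a_0+\xi'$ with probability $\frac12(1+\overline W(\xi')-\overline W(\xi))$, and $Y=a_0+\xi$ otherwise.
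\end{enumerate}
The function $1+W$ is an unbiased estimate of the density ratio between $\cN(A-a_0,I)$ and $\cN(0,I)$. Step 4 applies this correction while changing the stored noise in at most $r$ directions.

\para{Sampler for Trimmed-mean} Let $\varphi$ be the standard Gaussian density. For $\zeta\in[0,1]$, define $\mathrm{Move}(y,a,a',\zeta)$ to be $y$ if
\[
\zeta\ge1-\varphi(y-a')/\varphi(y-a),
\]
and otherwise the reflection of $y$ in the hyperplane bisecting $a$ and $a'$.

Let $J=\lceil\log_4n\rceil$. For $j<J$, level $j$ is a fresh spot check of size $N_j=4^j$. It yields $a_j$, $\hat V_j$, and
\[
U_j=2\hat V_j+8pR^2/N_j,\qquad \epsilon_j=K\big(\sqrt{pU_j/N_j}+Rp/N_j\big).
\]
Level $J$ queries every client and yields $a_J=A$. A level is run only when it is needed.
\begin{enumerate}
\item Draw independent uniform $\zeta_0,\dots,\zeta_{J-1}\in[0,1]$. Run level $0$ and set $y_0=a_0+\xi$.
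\item For $j=0,\dots,J-1$: if $\zeta_l>3\sqrt p\,2^{j-l}\epsilon_j$ for all $j\le l<J$, return $Y=y_j$. Otherwise run level $j+1$ and set $y_{j+1}=\mathrm{Move}(y_j,a_j,a_{j+1},\zeta_j)$.
\item Return $Y=y_J$.
\end{enumerate}
The sampler stops once it is confident that no later level would move the sample.

\subsection{Complete Algorithm}
SpotRecover sets $\hat w_0=w_0$. In round $t$, it forms the estimates, calls the appropriate sampler with the stored noise $\xi_t$, and sets $\hat w_{t+1}=\hat w_t-\eta\sigma Y$. Answers are cached within a round, so no round uses more than $n$ queries. For Median, it queries all clients and applies~\eqref{eq:train}.

\subsection{Theoretical Analysis}
\begin{assumption}\label{as:range}
Along with the estimates, the server computes a number $R_t\ge\sigma$ such that $\|g_t^i(\hat w_t)-\hat g_t^i\|\le R_t$ for all $i$.
\end{assumption}
This bound need not be small. With clipped updates and $B\ge\sigma$, the server clips its estimates too, and $R_t=2B$ is always valid. If the maps $g_t^i$ are $L$-Lipschitz and $\hat g_t^i=\bar g_t^i$, then $R_t=\max\{\sigma,L\|\hat w_t-\bar w_t\|\}$ is valid even without clipping.

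\begin{thm}\label{thm:main}
Let $\sigma>0$ and suppose Assumption~\ref{as:range} holds. Then SpotRecover is $\delta$-secure. Let $M_t^2=\frac1n\sum_i\|g_t^i(\hat w_t)-\hat g_t^i\|^2$. Conditionally on the past, the expected number of queries made by the sampler in round $t$ is at most $n$ and at most
\[
Cp^2\Big(\frac{R_t}\sigma+\frac{M_t^2}{\sigma^2}\Big)\ \text{ for FedAvg},\qquad
Cp^{5/2}\Big(\frac{R_t}\sigma+\frac{\sqrt n\,M_t}\sigma\Big)\ \text{ for Trimmed-mean},
\]
where $C$ is an absolute constant.
\end{thm}
\begin{proof}
We bound the error of each sampler by $\delta/T$ and couple the rounds one at a time. See Appendix~\ref{ap:main}.
\end{proof}

Reusing the stored noise keeps the recovered run near the stored run. For convex losses, this lets us bound $M_t$.

\begin{coro}\label{cor:convex}
Consider FedAvg with clipped updates and $\sigma=zB/n$ for some $z>0$. Suppose each $g_t^i$ is the gradient of a convex $L$-smooth function, $L$ is known, and $\eta\le1/L$. Take $\hat g_t^i=\bar g_t^i$ and $R_t=\max\{\sigma,L\|\hat w_t-\bar w_t\|\}$. Then SpotRecover is $\delta$-secure on this class, and under every attack by $m$ clients its cost per round is
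\[
O\Big(p^2\big[1+\eta^2L^2T+(\eta LTm/z)^2\big]\Big).
\]
\end{coro}
The proof is in Appendix~\ref{ap:convex}.

\section{Lower Bounds}
\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $n\ge C$, $T\ge C\ln n$, $0<\sigma\le B$, $0\le M\le B/2$, and $\delta\le c/n$. Fix one of the three aggregation rules and any method that is $\delta$-secure on all clipped update maps. Then there are clipped update maps and an attack by $\lceil n/10\rceil$ clients such that
\[
\|g_t^i(w)-\bar g_t^i\|\le M\qquad\text{for all }t,i,w,
\]
and the cost of the method is at least $cT\Psi(M)$.
\end{thm}
\begin{proof}
The attacker moves the poisoned run into a region where part of each benign update is hidden. See Appendix~\ref{ap:lower}.
\end{proof}

On these instances, SpotRecover with $\hat g_t^i=\bar g_t^i$ and $R_t=2B$ costs $O(p^{5/2}T\Psi(M))$. The case $M=0$ gives the cost of verifying estimates that are in fact perfect. For Median, this is already a constant fraction of train-from-scratch.

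\begin{thm}\label{thm:nohistory}
There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $0<\sigma\le B$, and $\delta\le c/n$. Suppose a method for FedAvg ignores the history and is $\delta$-secure on linear losses that may vary by client and round and have gradients of norm at most $B$. Then its worst-case cost on this class is at least $cT\min\{n,B^2/\sigma^2\}$. This remains true if only $\hat w_T$ is required to be close in distribution.
\end{thm}
The proof is also in Appendix~\ref{ap:lower}. Linear losses belong to the class of Corollary~\ref{cor:convex}. For fixed $T,m,z$ and $\delta=n^{-2}$, the history therefore lowers the worst-case cost per round on that class from $\Omega(n)$ to $O(\log^2n)$.

\section{Discussion and Limitations}
\subsection{Noise and Constants}
SpotRecover reproduces noisy training. For general clipped updates some noise is necessary, since Theorem~\ref{thm:lower} gives a cost of $\Omega(nT)$ when $\sigma\le B/n$. Our constants are large and we report no experiments, so the savings we establish are asymptotic.

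\subsection{Detection and Reused Noise}
Theorem~\ref{thm:main} concerns the distribution of the recovered models averaged over the stored noise, and it assumes that the removed set is fixed. If the samplers receive fresh noise, the same proof gives security conditionally on the whole history and for any removed set, although the estimates may then be worse. Undetected malicious clients are covered when they answer according to fixed maps, as in data poisoning. We do not treat clients that adapt their answers to the spot checks.

\subsection{Scope of the Lower Bounds}
Theorem~\ref{thm:lower} applies to methods that recover the entire sequence of models, and its update maps are discontinuous. It does not exclude lower costs on narrower classes of losses or when only the final model is needed.

\section{Conclusion and Future Work}
A removed attacker can control a recovery method through the history alone. In noisy FL, spot checks confine its influence to the cost, up to an error $\delta$ in distribution. With clipped updates and in the regime of Theorem~\ref{thm:lower}, the optimal worst-case cost per round is~\eqref{eq:psi} up to logarithmic factors. It remains open to find the exact logarithmic factors and to handle adaptive clients that escape detection.

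\appendices

\section{Proof of Theorem~\ref{thm:attack}}\label{ap:attack}
In case (i), the Hessian of the regularizer has eigenvalues $\omega(\rho)$ and $\omega(\rho)+\rho\omega'(\rho)$, where $\rho=\|w\|$. Both lie in $[\mu,5\mu]$, so the regularizer is smooth and strongly convex.

Under unclipped FedAvg, one client that knows the other updates can choose the next global model freely~\cite{blanchard}. Suppose first that abnormality fixing is off. The opening determines $\hat w_t$ and $H$. Let $F$ be the average benign loss. If the attacker chooses $\bar w_t=v$, then
\[
\hat w_{t+1}=\hat w_t-\eta H\hat w_t-\eta\big(\nabla F(v)-Hv\big).
\]
In both cases, there is a number $\omega_*$ that is not an eigenvalue of $H$ and equals $\omega(\rho)$ for arbitrarily large $\rho$. In case (i), any non-eigenvalue in $[2\mu,4\mu]$ will do.

Fix $y\in\mathbb R^d$. On a sphere of such a radius $\rho$, the map $v\mapsto\nabla F(v)-Hv-y$ differs from the invertible linear map $\omega_*I-H$ by an amount bounded independently of $\rho$. For large $\rho$, the straight-line homotopy between the two maps has no zero on the sphere. The first map therefore has Brouwer degree $\pm1$ and vanishes somewhere in the ball. Hence the attacker can give $\hat w_{t+1}$ any value.

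Each later round applies $w\mapsto w-\eta\nabla F(w)$. This map is onto, because $w\mapsto y+\eta\nabla F(w)$ is a contraction for every $y$. So some choice of $v$ yields $\hat w_T=w^\dagger$.

Since $t\le T-2$, the models $\bar w_{T-1}$ and $\bar w_T$ are still free. The attacker takes $\bar w_{T-1}=(\lambda,\dots,\lambda)$. As $\lambda\to\infty$, all coordinates of all benign updates in that round tend to infinity, and hence so does $\tau$. The estimates above do not depend on $\lambda$. For large $\lambda$, abnormality fixing is therefore never triggered, even if it is on. Finally, the attacker sets $\bar w_T=w_T$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}
We first analyze a spot check and the two samplers, in the units where $\sigma=1$.

\begin{lem}\label{lem:spot}
For FedAvg and Trimmed-mean, a spot check of size $N$ satisfies, for all $u\ge1$,
\begin{align}
\Pr\Big(\|a-A\|>K\big(M\sqrt{u/N}+Ru/N\big)\Big)&\le e^{-u},\label{eq:conc}\\
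\Pr\big(\hat V<M^2/2\big)&\le e^{-NM^2/(8R^2)}.\label{eq:var}
\end{align}
In particular, $M^2\le2\hat V+8pR^2/N$ with probability at least $1-e^{-p}$.
\end{lem}
\begin{proof}
Inequality~\eqref{eq:var} is the multiplicative Chernoff bound for variables in $[0,R^2]$. The last claim is trivial if $M^2\le8pR^2/N$ and follows from~\eqref{eq:var} otherwise.

For FedAvg, put $h_i=e_i$ and let $\|\cdot\|_*$ be the Euclidean norm. For Trimmed-mean, put $h_i=(h_{i,c})_c$ and $\|h\|_*^2=\sum_c\sup_\theta|h_c(\theta)|^2$. In both cases $\|h_i\|_*\le\|e_i\|$. Let
\[
Z=\Big\|\sum_{j=1}^N(h_{I_j}-\E h_{I_j})\Big\|_* .
\]
For FedAvg, $\|a-A\|=Z/N$. For Trimmed-mean, each minimum changes by at most the uniform change in its objective, so $\|a-A\|\le\frac{2n}{n-2k}Z/N\le6Z/N$.

We claim that $\E Z\le4M\sqrt N$. For FedAvg, this follows from $\E Z^2\le NM^2$. For Trimmed-mean, note that $h_{i,c}(\theta)=e_{i,c}\Pr(\vartheta>\theta)$, where $\vartheta$ is uniform between $\hat g_{i,c}$ and $g_{i,c}$. Draw such a $\vartheta_j$ for each $I_j$, together with independent uniform signs $\chi_j$. Symmetrization and Jensen's inequality give
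\[
\E\sup_\theta\Big|\sum_j(h_{I_j,c}-\E h_{I_j,c})(\theta)\Big|^2
\le4\,\E\sup_\theta\Big|\sum_j\chi_je_{I_j,c}\mathbf 1\{\vartheta_j>\theta\}\Big|^2
\le16\,\E\sum_je_{I_j,c}^2 .
\]
The last step is Doob's $L^2$ inequality, applied to the partial sums in decreasing order of $\vartheta_j$. Summing over $c$ proves the claim.

For concentration, we use Yurinskii's martingale argument~\cite{yurinskii}. Let $Z_j$ be $Z$ with the random term $h_{I_j}$ replaced by zero. Then $Z_j$ does not depend on $I_j$, and $|Z-Z_j|\le\|e_{I_j}\|$. The $j$th Doob martingale difference of $Z$ thus equals that of $Z-Z_j$. It is bounded by $2R$ and has conditional variance at most $M^2$.

By Freedman's inequality~\cite{freedman}, a martingale started at zero, with differences bounded by $\beta$ and total conditional variance at most $v$, exceeds $\sqrt{2vu}+2\beta u/3$ with probability at most $e^{-u}$. So, with probability at least $1-e^{-u}$,
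\[
Z\le4M\sqrt N+M\sqrt{2Nu}+4Ru/3 .
\]
This gives~\eqref{eq:conc}, since $6(4+\sqrt2)\le K$.
\end{proof}

\begin{lem}\label{lem:avg}
The output $Y$ of the FedAvg sampler is within total variation distance $3e^{-p}$ of $\cN(A,I)$. Its cost is $O(p^2(R+M^2))$, and $\E\|Y-A-\xi\|^2\le4$.
\end{lem}
\begin{proof}
Let $b=1/(54\sqrt p)$. By Lemma~\ref{lem:spot}, we have $M^2\le2\hat V+R$ in Step 1 except with probability $e^{-p}$. In that case, the choice of $N$ gives $K(M\sqrt{p/N}+Rp/N)\le b$. Taking $u=px$ in~\eqref{eq:conc},
\[
\Pr(\|a_j-A\|>bx)\le e^{-px}\qquad(x\ge1).
\]
So $\|a_0-A\|\le b$ except with a further probability $e^{-p}$, and
\[
\E\|a_j-A\|^p\le b^p\Big(1+\int_0^\infty px^{p-1}e^{-px}\,dx\Big)=b^p(1+p!/p^p)\le(2b)^p .
\]
Condition on an outcome of Step 1 and a value of $a_0$ for which both good events hold. The $v_j$ are then independent, with mean $\bar v=A-a_0$ and $\E\|v_j\|^p\le(3b)^p$.

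\emph{The correction is unbiased.} Independence gives $\E_v\mathrm{He}_r(x)=\E_\gamma\langle\bar v,x+\mathrm i\gamma\rangle^r$. Therefore, for almost every $x$,
\begin{equation}\label{eq:unbiased}
1+\E_{r,v}W(x)=\E_\gamma e^{\langle\bar v,x+\mathrm i\gamma\rangle}=e^{\langle\bar v,x\rangle-\|\bar v\|^2/2}=\frac{\varphi(x-\bar v)}{\varphi(x)} .
\end{equation}
Absolute integrability follows from the moment bound below. Moreover, $\E_\xi W(\xi)=0$ for all fixed $r$ and $v_j$. Indeed, the law of $\xi+\mathrm i\gamma$ is invariant under multiplication by $e^{\mathrm i\theta}$, and the product defining $\mathrm{He}_r$ is homogeneous of degree $r$.

\emph{Clipping changes little.} If $G,G'$ are independent standard normal variables and $s\ge2$, then $\E|G+\mathrm iG'|^s=2^{s/2}\Gamma(1+s/2)\le s^{s/2}$. For fixed $r\ge1$, the inequalities of Jensen and H\"older give
\[
\E_{v,\xi}|\mathrm{He}_r(\xi)|^p\le(pr)^{pr/2}\prod_{j=1}^r\E\|v_j\|^p\le(3b\sqrt{pr})^{pr}.
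\]
Since $r!\ge r^{r/2}$, we get $\E_{v,\xi}|W(\xi)|^p\le(9b\sqrt p)^{pr}=6^{-pr}$. Averaging over $r$,
\begin{equation}\label{eq:clip}
\E|W(\xi)-\overline W(\xi)|\le\E|2W(\xi)|^p\le3^{-p}.
\end{equation}

\emph{The output law.} Fix $r$ and the $v_j$. The pair $(\xi,\xi')$ is exchangeable, and $\overline W(\xi')$ is independent of $\xi$. For every bounded measurable $\psi$, Step 4 therefore gives
\[
\E\psi(Y-a_0)=\E\big[\psi(\xi)\big(1+\overline W(\xi)-\overline W(\xi')\big)\big],
\]
so $Y-a_0$ has density $\varphi\cdot(1+\overline W-\E_\xi\overline W)$. Because $\E_\xi W=0$, this density is within $2\E_\xi|W-\overline W|$ of $\varphi\cdot(1+W)$ in $L^1$. Now average over $r$ and the $v_j$. By~\eqref{eq:unbiased} and~\eqref{eq:clip}, the law of $Y$ is within total variation distance $3^{-p}$ of $\cN(A,I)$. Adding the two excluded events proves the first claim.

\emph{Cost and displacement.} We now drop the conditioning. The cost bound follows from $\E r=3/4$ and $\E N\le1+C_0p^2(2M^2+R)$. We always have $N\ge C_0R$, and $N\ge C_0M^2$ when $\hat V\ge M^2/2$. By~\eqref{eq:var},
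\[
\E\|a_0-A\|^2\le\E\frac{M^2}N\le\frac1{C_0}+\frac{M^2}{C_0R}e^{-M^2/R}\le\frac2{C_0}.
\]
Also $\E\|\xi'-\xi\|^2\le2\E r=3/2$. Hence $\E\|Y-A-\xi\|^2\le4/C_0+3\le4$.
\end{proof}

\begin{lem}\label{lem:trim}
The output of the Trimmed-mean sampler is within total variation distance $3Je^{-p}$ of $\cN(A,I)$. Its cost is $O(p\sqrt n\,M+p^{5/2}R)$.
\end{lem}
\begin{proof}
Let $y\sim\cN(a,I)$ and let $\zeta$ be independent and uniform. Write $\varphi_a=\varphi(\cdot-a)$. The mass that $\mathrm{Move}$ leaves in place has density $\min\{\varphi_a,\varphi_{a'}\}$. The rest has density $(\varphi_a-\varphi_{a'})_+$, which the reflection maps to $(\varphi_{a'}-\varphi_a)_+$. So the result has law $\cN(a',I)$.

Consider the process that runs all levels and never stops early. Conditionally on all spot checks, $y_l\sim\cN(a_l,I)$ for each $l$. In particular, $y_J\sim\cN(A,I)$. It suffices to show that the sampler returns $y_J$ with high probability.

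Let $\bar\epsilon_l=K(M\sqrt{p/N_l}+Rp/N_l)$ and $s_l=\|a_{l+1}-a_l\|$. By Lemma~\ref{lem:spot} and the Gaussian tail bound, with probability at least $1-3Je^{-p}$ the following hold for all $l<J$:
\[
\|a_l-A\|\le\bar\epsilon_l,\qquad\bar\epsilon_l\le\epsilon_l,\qquad\langle a_{l+1}-a_l,\,y_l-a_l\rangle\ge-\sqrt{2p}\,s_l .
\]
Assume that they do. Since $\bar\epsilon_{l+1}\le\bar\epsilon_l/2$ and $a_J=A$, we have $s_l\le\frac32 2^{j-l}\epsilon_j$ for all $l\ge j$. Therefore
\[
1-\frac{\varphi(y_l-a_{l+1})}{\varphi(y_l-a_l)}\le\min\{1,\ \sqrt{2p}\,s_l+s_l^2/2\}\le2\sqrt p\,s_l\le3\sqrt p\,2^{j-l}\epsilon_j .
\]
If the sampler stops at level $j$, then $\zeta_l$ exceeds the right-hand side for every $l\ge j$. No later move changes the sample, and $y_j=y_J$.

Level $j+1$ uses at most $4N_j$ queries and is run only if the test at level $j$ fails. The $\zeta_l$ are independent of the spot checks, so by a union bound this has probability at most $6\sqrt p\,\E\epsilon_j$. By Jensen's inequality, $\E\epsilon_j\le K(M\sqrt{2p/N_j}+4Rp/N_j)$. The cost is thus at most
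\[
1+\sum_{j<J}24K\big(\sqrt2\,pM2^j+4p^{3/2}R\big)=O\big(p\sqrt n\,M+p^{5/2}R\big),
\]
where we used $2^J\le2\sqrt n$, $J\le p$, and $R\ge1$.
\end{proof}

We can now prove the theorem. Let $\cF_t$ be generated by the attacker's coins, the noise $\xi_0,\dots,\xi_{t-1}$, and the recovery coins used before the sampler is called in round $t$. The models $\hat w_0,\dots,\hat w_t$, the estimates of round $t$, and $R_t$ are $\cF_t$-measurable. The noise $\xi_t$ and the sampler's coins are independent of $\cF_t$.

Lemmas~\ref{lem:avg} and~\ref{lem:trim} therefore apply conditionally on $\cF_t$, with $R=R_t/\sigma$ and $M=M_t/\sigma$. This gives the cost bounds. It also shows that the conditional law of $\hat w_{t+1}$ is within $3ne^{-p}\le\delta/T$ of the transition~\eqref{eq:train} from $\hat w_t$. By averaging, the same holds conditionally on $\hat w_0,\dots,\hat w_t$ alone. Couple the recovered run with train-from-scratch maximally in each round for as long as they agree. They separate with probability at most $\delta$. For Median, the transition is exact. \qed

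\section{Proof of Corollary~\ref{cor:convex}}\label{ap:convex}
Security follows from Theorem~\ref{thm:main}. Let $w_t$ be the run~\eqref{eq:train} driven by the stored noise. A gradient step of size at most $1/L$ on a convex $L$-smooth function is nonexpansive. The malicious clients change each aggregate by at most $2Bm/n$. Hence
\[
\|\bar w_t-w_t\|\le2\eta TBm/n=2\eta\sigma Tm/z .
\]
Let $\Delta_t=Y-A-\xi_t$ be the displacement in round $t$, in the units of Lemma~\ref{lem:avg}. Conditionally on $\cF_t$, we have $\E\|\Delta_t\|^2\le4$. For a unit vector $u$, the variable $\langle u,Y-A\rangle$ then has $L^2$ norm at most $3$. It can be coupled to equal a standard normal variable except with probability $1/T$. By Cauchy--Schwarz, its mean is at most $4/\sqrt T$ in absolute value. So $\|\E[\Delta_t\mid\cF_t]\|\le4/\sqrt T$.

The difference $\hat w_{t+1}-w_{t+1}$ is the sum of $-\eta\sigma\Delta_t$ and an $\cF_t$-measurable vector of norm at most $\|\hat w_t-w_t\|$. Thus $D_t=\E\|\hat w_t-w_t\|^2$ satisfies $D_0=0$ and
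\[
D_{t+1}\le D_t+8\eta\sigma\sqrt{D_t/T}+4\eta^2\sigma^2\le(1+1/T)D_t+20\eta^2\sigma^2 .
\]
It follows that $D_t\le35\eta^2\sigma^2T$ for $t\le T$, and
\[
\E R_t^2/\sigma^2\le1+70\eta^2L^2T+8(\eta LTm/z)^2 .
\]
Since $M_t\le R_t$ and $\sigma\le R_t$, Theorem~\ref{thm:main} bounds the cost of round $t$ by $2Cp^2\,\E R_t^2/\sigma^2$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:nohistory}}\label{ap:lower}
We begin with one round and one coordinate. Let $\Phi$ be the standard normal distribution function.

\begin{lem}\label{lem:one}
There are absolute constants $c_0,c_1>0$ such that the following holds for all sufficiently large $n$, all $0<\sigma\le B$, and all $0\le M\le B/2$. There are a vector $b$ and a distribution $\mathcal D$ on vectors $x$, both in $[-B/2,B/2]^n$, with $\|x-b\|_\infty\le M$ and the following property. Suppose a randomized algorithm reads entries of its input adaptively and, for every $x\in[-B/2,B/2]^n$, outputs $Y$ within total variation distance $\delta'\le c_0/n$ of $\cN(\cA(x),\sigma^2)$. Then the expected number $Q$ of distinct entries that it reads under $\mathcal D$ is at least $c_1\Psi(M)$.
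\end{lem}
\begin{proof}
\textbf{Case I:} The rule is Median, or the term containing $M$ in~\eqref{eq:psi} is at most $B/\sigma$. Let $b$ have $\lceil n/2\rceil$ entries equal to $B/2$ and the others equal to $-B/2$. Let $\mathcal D$ be the point mass at $b$.

Negating one positive entry lowers the order statistic of rank $\lfloor n/2\rfloor+1$ by $B$ and leaves the others unchanged. So the aggregate changes by some $s\ge B/n$, and $s\ge B/2$ for Median. The two target Gaussians are at total variation distance at least $\frac13\min\{1,s/\sigma\}$. With the same coins, the two executions agree unless the negated entry is read. On input $b$, that entry is therefore read with probability at least
\[
\tfrac13\min\{1,s/\sigma\}-2\delta'\ge\tfrac16\min\{1,s/\sigma\},
\]
provided $c_0\le1/12$. Summing over the positive entries gives $Q=\Omega(\min\{n,B/\sigma\})$, and $Q=\Omega(n)$ for Median.

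\smallskip
In the remaining cases, the term containing $M$ exceeds $B/\sigma\ge1$. Replacing $M$ by $\min\{M,\sigma\sqrt n\}$ leaves $\Psi(M)$ unchanged. After this replacement, that term is at least $1$ and at least $\Psi(M)/2$.

We take $b=0$ and let $\nu$ entries of $x$ be $M\chi_i$, with independent uniform signs $\chi_i$. Put $S=\sum_i\chi_i$ and $Z=S/\sqrt\nu$. Let $S'$ and $\nu'$ be the sum and the number of the signs that the algorithm reads. Wald's identity gives $\E S'^2=\E\nu'\le Q$. Given the algorithm's coins and observations, the unread signs are still independent and uniform. So the conditional means of $S$ and $S^2-\nu$ are $S'$ and $S'^2-\nu'$. For every event $\mathcal E$ determined by $Y$, it follows that
\begin{equation}\label{eq:levels}
\E[\mathbf 1_{\mathcal E}\,S]\le\sqrt Q,\qquad\E[\mathbf 1_{\mathcal E}\,(S^2-\nu)]\le Q .
\end{equation}
Below, $\nu\ge n/5$. By the central limit theorem, $\Pr(|Z|\le1)$ and $\Pr(|Z|\ge2)$ are bounded below by positive constants for large $n$. We write $c_2,c_3$ for positive absolute constants.

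\smallskip
\textbf{Case II:} The rule is FedAvg. Take $\nu=n$, $\mathcal E=\{Y>0\}$, and $\lambda=M/(\sigma\sqrt n)\in[n^{-1/2},1]$. Then $\Pr(\mathcal E\mid x)$ is within $\delta'$ of $\Phi(\lambda Z)$. Also,
\[
\E[\Phi(\lambda Z)Z]=\E\big[(\Phi(\lambda|Z|)-\tfrac12)|Z|\big]\ge c_2\lambda .
\]
The first inequality in~\eqref{eq:levels} gives
\begin{equation}\label{eq:avglower}
\sqrt Q\ge\sqrt\nu\,(c_2\lambda-\delta').
\end{equation}
For small $c_0$, this yields $Q=\Omega(n\lambda^2)=\Omega(M^2/\sigma^2)$.

\smallskip
\textbf{Case III:} The rule is Trimmed-mean. Take $\nu=2k$, and set the other $n-2k\ge k$ entries to $-M$. Exactly $k+S/2$ entries equal $M$, so
\[
\cA(x)=-M+\frac{MS_+}{n-2k}.
\]
Let $\mathcal E=\{Y>-M\}$ and $\lambda=M\sqrt{2k}/((n-2k)\sigma)$. Then $\Pr(\mathcal E\mid x)$ is within $\delta'$ of $\Phi(\lambda Z_+)$. The range of $k$ gives $1/(2n)\le M/(2\sigma\sqrt n)\le\lambda\le3$. Let $Z'$ be an independent copy of $Z$. By symmetry,
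\[
\E[\Phi(\lambda Z_+)(Z^2-1)]=\tfrac12\mathrm{Cov}\big(\Phi(\lambda|Z|),Z^2\big)
=\tfrac14\E\big[(\Phi(\lambda|Z|)-\Phi(\lambda|Z'|))(Z^2-Z'^2)\big]\ge c_3\lambda .
\]
For the last step, the integrand is nonnegative, and it is at least $3(\Phi(2\lambda)-\Phi(\lambda))$ when $|Z|\ge2$ and $|Z'|\le1$. Since $\E|Z^2-1|\le2$, the second inequality in~\eqref{eq:levels} gives $Q\ge2k(c_3\lambda-2\delta')$. For small $c_0$, this is $\Omega(n\lambda)=\Omega(\sqrt n\,M/\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $w_0=0$, and we use only two coordinates. Let $s(w)$ denote the second coordinate of $w$. Take $b$ and $\mathcal D$ from Lemma~\ref{lem:one}, and draw $x_0,\dots,x_{T-1}$ independently from $\mathcal D$. Put $\beta_i=-\frac B2+\frac{(i-1)B}{n-1}$ and $\theta_t=\eta tB/40$, and define
\[
g_t^i(w)=\begin{cases}(x_{t,i},\ \beta_i)&\text{if }s(w)>-\theta_t,\\(b_i,\ \beta_i)&\text{otherwise}.\end{cases}
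\]
These maps are clipped for every $x_t\in[-B/2,B/2]^n$. For $x_t$ drawn from $\mathcal D$, their two values differ by at most $M$, as the theorem requires.

The $m=\lceil n/10\rceil$ malicious clients always send $(0,B)$. Each of the three rules is monotone and returns the midpoint of an arithmetic progression, whatever the trimming parameter. Without the malicious clients, the second coordinate of the aggregate is therefore $0$. With them, the second coordinates dominate the progression $\beta_i$ continued to $n+m$ terms. The aggregate of these coordinates is then at least $mB/(2(n-1))\ge B/20$.

Fix $t\ge T/2$. The Gaussian tail bound and $\sigma\le B$ give, for large $C$,
\begin{equation}\label{eq:sep}
\Pr\big(s(w_t)\le-\theta_t\big)\le e^{-t/3200}\le n^{-2},\qquad\Pr\big(s(\bar w_t)>-\theta_t\big)\le e^{-t/3200}\le n^{-2}.
\end{equation}

We turn the recovery method into an algorithm for Lemma~\ref{lem:one} with input $x_t$. The algorithm draws the vectors of the other rounds from $\mathcal D$ and generates a history with $x_t$ replaced by $b$. It then runs the recovery method, answering each query $(t,i,w)$ by reading $x_{t,i}$. Its output is the first coordinate of $(\hat w_t-\hat w_{t+1})/\eta$.

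By the second bound in~\eqref{eq:sep}, the simulated history equals the true one except with probability $n^{-2}$. By the first bound, the corresponding increment of train-from-scratch is within total variation distance $n^{-2}$ of $\cN(\cA(x_t),\sigma^2)$. So, on every input, the algorithm has error at most $\delta+2n^{-2}\le c_0/n$, provided $c$ is small and $C$ is large.

By Lemma~\ref{lem:one}, the algorithm reads at least $c_1\Psi(M)$ distinct entries in expectation. It never reads more than $n$. On the true history, the recovery method therefore makes at least $c_1\Psi(M)-1/n\ge c_1\Psi(M)/2$ queries about round $t$ in expectation. We sum over the $\lfloor T/2\rfloor$ rounds with $t\ge T/2$, and fix a choice of $x_0,\dots,x_{T-1}$ on which the cost is at least its average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nohistory}]
Let $M=\min\{B,\sigma\sqrt n\}$. Let each $g_t^i$ be constant, with first coordinate $M\chi_{t,i}$ and all other coordinates zero, where the $\nu=nT$ signs are independent and uniform. Let $S$ be their sum. Given the signs, the first coordinate of $(w_0-w_T)/(\eta T)$ has law $\cN(MS/\nu,\sigma^2/T)$. It is positive with probability $\Phi(\lambda S/\sqrt\nu)$, where $\lambda=M/(\sigma\sqrt n)\in[n^{-1/2},1]$.

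A method that ignores the history learns at most one sign per query. The derivation of~\eqref{eq:avglower} therefore applies, with $\delta'=\delta$. For small $c$, the average cost is $\Omega(nT\lambda^2)=\Omega(T\min\{n,B^2/\sigma^2\})$, and some choice of the signs attains it.
\end{proof}

\end{document}
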